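\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title[Delay Thresholds for the Synchronization of Chaos]{Sharp Delay Thresholds for the Synchronization of Chaos in Large Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study identical oscillators with Lyapunov exponent $\lambda>0$ on an undirected network whose diffusive coupling is delayed by $\tau$. Let every node have at most $d\ge3$ neighbors. If $e^{2\lambda\tau}>d-1$, the coupling strengths at which synchrony is linearly stable form a set whose logarithmic length decays at least as a power of the network size, for all oscillators, coupling functions and link weights. If $\lambda$ is the exponent of a periodic orbit, this set is empty for all large networks. The threshold is sharp: if $e^{2\lambda\tau}<d-1$, every oscillator can be supplemented with a clock and a stable filter so that synchrony is linearly stable on large random $d$-regular networks. With $\lambda$ replaced by the maximal expansion rate on an attractor, the same inequality is necessary and sufficient for such oscillators to admit local nonlinear synchronization with constants independent of the size. We also find the threshold for any network sequence with a limiting spectrum. It is zero for Barab\'asi--Albert networks, and for Erd\H os--R\'enyi networks it tends to zero at the connectivity threshold. Finally, for a fixed oscillator with an unstable periodic orbit and a fixed diagonalizable coupling, we show that beyond a finite delay this orbit is transversally unstable for every network and every coupling strength.
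\end{abstract}

\maketitle

\section{Introduction}

Signals between lasers, neurons or vehicles need time to arrive. When the units are chaotic, their differences keep growing while the signals travel, so delay works against synchronization. For a given model, the master stability function \cite{PC} decides which effect wins. It does not tell us how much delay a given network could tolerate with the best choice of oscillator and coupling.

Maia, Macau, Pereira and Yanchuk \cite{MMPY} asked how synchronization under delayed diffusive coupling depends on the isolated dynamics and on the network. They treated stable equilibria and stable periodic orbits. For equilibria, the synchronization window scales as $1/\sqrt n$ in Barab\'asi--Albert (BA) networks and as $1/\ln n$ in Erd\H os--R\'enyi (ER) networks, where it is widest at the connectivity threshold. Related limits for linear consensus appear in \cite{HKS}.

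Less is known for chaotic units. Kinzel et al.\ \cite{Kinzel} conjectured that they cannot synchronize at large delay if the coupling vanishes on synchronous states. Flunkert et al.\ \cite{FYDS} derived this for a fixed coupling as $\tau\to\infty$; see also \cite{Englert}, and \cite{Sieber} for the rigorous theory at periodic orbits. These arguments do not cover couplings that are adjusted to the delay. Sufficient conditions for small delays are given in \cite{MNR}. For linear time-invariant agents in discrete time, Qi, Qiu and Chen \cite{QQC} related delay, unstable poles and Laplacian eigenvalues through the theory of gain margins \cite{KT}. Here we determine the exact limit for nonlinear oscillators on large networks.

\medskip
{\bf Model and discussion of results:}
As in \cite{MMPY}, the network is
\begin{equation}\label{model}
\dot x_j(t)=f(x_j(t))+\kappa\sum_{l=1}^nA_{jl}\,h\big(x_l(t-\tau)-x_j(t-\tau)\big),\qquad j=1,\dots,n,
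\end{equation}
with $x_j\in\R^q$, $h(0)=0$ and $\tau>0$. The matrix $A$ is symmetric, and the isolated system has an orbit with Lyapunov exponent $\lambda>0$.

\begin{itemize}
\item[(\textit{i})] For large networks with degrees at most $d$, where $d\ge3$, the critical delay is
\[
\tau_c=\frac{\ln(d-1)}{2\lambda}.
\]
Above $\tau_c$, the synchronization window shrinks at least as a power of $n$, for all $f$ and $h$. If the orbit is periodic, the window is eventually empty. Below $\tau_c$, random regular networks keep a window of fixed length, provided each node is given a suitable clock and filter. These additions leave the isolated motion and its exponent unchanged (Theorem \ref{thm:degree}).

\item[(\textit{ii})] If the rescaled nonzero Laplacian eigenvalues converge to a compact set $K\subset(0,\infty)$, the critical delay in the same sense is $g(K)/\lambda$. Here $g(K)$ is the Green function of $K$ at the origin (Theorem \ref{thm:critical}).

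\item[(\textit{iii})] Let $f$ and $h$ be fixed, let $f$ have an unstable periodic orbit, and let $Dh(0)$ be diagonalizable. Then, beyond a finite delay, synchrony is unstable for all networks and all $\kappa$ at once (Theorem \ref{thm:horizon}). Under these hypotheses, this is the conjecture of \cite{Kinzel} with no restriction on the coupling strength.
\end{itemize}

For the two random models considered in \cite{MMPY} we obtain the following.
\begin{itemize}
\item[--] For BA networks, $\tau_c=0$.
\item[--] For ER networks with mean degree $p_0\ln n$, the product $\lambda\tau_c$ is an explicit increasing function of $p_0$. It vanishes as $p_0\downarrow1$ and equals $\frac12\ln(2p_0)+o(1)$ as $p_0\to\infty$.
\end{itemize}
Thus the connectivity threshold, which is best for equilibria, is worst for chaos.

The value in (\textit{i}) has a simple explanation. Perturb one node. To first order, the coupling does not affect the sum of the perturbations, so after time $r\tau$ this sum has grown by $e^{r\lambda\tau}$. It is shared among at most about $(d-1)^r$ nodes. The Euclidean norm has therefore grown by at least about $e^{r\lambda\tau}(d-1)^{-r/2}$. This describes only a transient, from which a finite network might recover. Our main step, Theorem \ref{thm:window}, converts the transient into a bound on the set of asymptotically stable coupling strengths.

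Several tools are borrowed. Counting nodes in balls is the idea behind the Alon--Boppana bound \cite{Nilli}. The function $\psi_V$ below is Pommerenke's \cite{Pom}, and $g(K)$ is the classical convergence rate of polynomial iterations \cite{DTT}. Our construction combines such an iteration with act-and-wait feedback \cite{Insperger} and prediction \cite{MO}. The last step in the proof of (\textit{iii}) is an argument of Domar \cite{Domar}.

Section \ref{sec:ass} contains the assumptions and Sec.~\ref{sec:main} the results. Section \ref{sec:prelim} develops the estimates that are used in the proofs in Sec.~\ref{sec:proofs}. Examples follow in Sec.~\ref{sec:ex}, and Sec.~\ref{sec:net} treats particular networks.

\section{Assumptions on the model}\label{sec:ass}

The maps $f,h:\R^q\to\R^q$ are smooth, $h(0)=0$, and $H=Dh(0)$ may be singular. Vector norms are Euclidean.

A \emph{network} $G$ is a connected graph with $n\ge2$ nodes and weights $A_{jl}=A_{lj}\ge0$. The \emph{degree} of a node is its number of neighbors. The Laplacian $L=\operatorname{diag}(\sum_lA_{jl})-A$ has eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_n$ and orthonormal eigenvectors $\mathbf e_1,\dots,\mathbf e_n$. We write $\Sigma(G)=\{\mu_2,\dots,\mu_n\}$.

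Let $\A$ be a compact invariant set of $\dot x=f(x)$. We call it an \emph{attractor} if it is asymptotically stable. For an orbit $s(t)$ in $\A$, put $J(t)=Df(s(t))$ and let $\dot\Phi=J\Phi$, $\Phi(0)=\I$.

\begin{assumption}\label{a1}
The orbit $s$ has a positive Lyapunov exponent
\[
\lambda=\limsup_{t\to\infty}\frac1t\ln\|\Phi(t)\|>0 .
\]
\end{assumption}

Assumption \ref{a1} is in force throughout. The next one is used only where stated.

\begin{assumption}\label{a2}
The orbit $s$ is periodic or an equilibrium.
\end{assumption}

We also need the maximal expansion rate $\lambda_\A=\lim_{t\to\infty}t^{-1}\ln\max\|\Phi(t)\|$, where the maximum is over all orbits in $\A$. The limit exists by subadditivity, and $\lambda_\A\ge\lambda$.

Linearizing \eqref{model} at $x_1=\dots=x_n=s$ and projecting on $\mathbf e_j$ gives
\begin{equation}\label{var}
\dot\xi(t)=J(t)\xi(t)-\sigma H\xi(t-\tau)
\end{equation}
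with $\sigma=\kappa\mu_j$. For $\sigma\in\C$, let $U(t;\sigma)$ be the solution operator of \eqref{var} on $C([-\tau,0],\C^q)$. The master stability function is $\Lambda(\sigma)=\limsup_{t\to\infty}t^{-1}\ln\|U(t;\sigma)\|$.

\begin{definition}[Synchronization window]
The \emph{window} of $G$ along $s$ and its \emph{logarithmic length} are
\[
W(G)=\{\kappa>0:\ \Lambda(\kappa\mu_j)\le0\text{ for }j=2,\dots,n\},\qquad \ell(G)=\int_{W(G)}\frac{d\kappa}{\kappa}.
\]
\end{definition}

The window need not be an interval. Negative $\kappa$ are covered by replacing $h$ with $-h$. Under Assumption \ref{a2}, synchrony is Lyapunov unstable for positive $\kappa\notin W(G)$. Indeed, the unstable manifold of the orbit then has a transverse tangent vector, so it contains non-synchronous solutions.

Membership in $W(G)$ is a weak form of stability. We also use a strong one. Let $\bar x$ be the mean of the $x_j$, let $v=(x_j-\bar x)_{j=1}^n\in\R^{nq}$, and put $\|v_t\|=\max_{[t-\tau,t]}|v|$.

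\begin{definition}[Uniform synchronization]\label{def:unif}
A family of pairs $(G,\kappa)$ \emph{synchronizes uniformly} on $\A$ if there are $C,\gamma,\rho>0$, common to the family, with the following property. Every solution of \eqref{model} with $\operatorname{dist}(\bar x(0),\A)\le\rho$ and $\|v_0\|\le\rho$ exists for all $t\ge0$ and satisfies $\|v_t\|\le Ce^{-\gamma t}\|v_0\|$.
\end{definition}

The oscillators that attain our bounds have the following form.

\begin{definition}[Extension]\label{def:ext}
For $X=(x,z)\in\R^q\times\C$ and $\Omega>0$, let $\tilde f(X)=\big(f(x),(1+i\Omega)z-z|z|^2\big)$. An \emph{extension} of $f$ is a vector field
\[
F(X,Y)=\big(\tilde f(X)+B(X)Y,\ (Q(X)-a\I)Y\big),\qquad Y\in\R^{q+2},
\]
where $B,Q$ are smooth, compactly supported matrix functions and $a>\sup\|Q\|$. Unless stated otherwise, it is used in \eqref{model} with the coupling $h(X,Y)=(0,aX)$.
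\end{definition}

Here $z$ is a Stuart--Landau clock, and $Y$ is a filter that decays exponentially in an isolated node. On the invariant set $\hat\A=\A\times\{|z|=1\}\times\{0\}$, the variable $x$ solves $\dot x=f(x)$. Since $F$ is a cascade, $\hat\A$ is an attractor whenever $\A$ is. Statements about an extension refer to $\hat\A$ and to the orbit $\hat s(t)=(s(t),e^{i\Omega t},0)$.

\section{Main Results}\label{sec:main}

\begin{theorem}[Degree threshold]\label{thm:degree}
Let $d\ge3$.
\begin{itemize}
\item[(I)] If $e^{2\lambda\tau}>d-1$, every network with $n$ nodes and degrees at most $d$ satisfies
\begin{equation}\label{power}
\tanh\frac{\ell(G)}4\le\sqrt3\,\Big(\frac6n\Big)^{\alpha},\qquad\alpha=\frac{\lambda\tau}{\ln(d-1)}-\frac12>0 .
\end{equation}
Under Assumption \ref{a2} there is $n_0=n_0(f,h,s,\tau,d)$ such that $W(G)=\emptyset$ for all such networks with $n>n_0$.
\item[(II)] If $e^{2\lambda\tau}<d-1$, there are $\eps>0$ and an extension of $f$, with the same exponent $\lambda$, for which the following holds. With probability tending to one as $n\to\infty$, the random $d$-regular graph satisfies $\Lambda(\kappa\mu_j)\le-\eps$ for all $j\ge2$ and all $|\kappa-1|\le\eps$.
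\item[(III)] Let $\A$ be an attractor. Some extension of $f$ synchronizes uniformly on a family of arbitrarily large networks with degrees at most $d$ if and only if
\[
e^{2\lambda_\A\tau}<d-1 .
\]
This inequality is necessary for every coupling function, and also for $f$ itself.
\end{itemize}
\end{theorem}

The bound \eqref{power} comes from an inequality that holds for each finite network. The dynamics and the coupling enter it only through $\lambda\tau$.

\begin{theorem}[Length of the window]\label{thm:window}
Let $r\ge0$ be an integer. If some ball of radius $r$ in the graph distance of $G$ contains $b<n$ nodes, then
\begin{equation}\label{window}
\tanh\frac{\ell(G)}4\le\sqrt{\frac{b(n-1)}{n-b}}\;e^{-(r+1)\lambda\tau}.
\end{equation}
\end{theorem}

For $r=0$, this says that an interval $[\kappa_1,\kappa_2]\subset W(G)$ has $\kappa_2/\kappa_1\le\coth^2(\lambda\tau/2)$. That is a gain margin bound of the kind known in linear control \cite{KT,QQC}. The dependence on the network comes from $r\ge1$.

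For a nonempty compact set $K\subset(0,\infty)$, define
\begin{equation}\label{green}
g(K)=\sup\Big\{-\frac1r\ln\max_K|p|:\ r\ge1,\ p\in\R[z],\ \deg p\le r,\ p(0)=1\Big\}\in(0,\infty].
\end{equation}
This is the value at $0$ of the Green function of $\C\setminus K$ with pole at infinity. For an interval, the Chebyshev polynomials are extremal and give (see \cite{DTT})
\begin{equation}\label{interval}
g([a_-,a_+])=\ln\frac{\sqrt{a_+}+\sqrt{a_-}}{\sqrt{a_+}-\sqrt{a_-}} .
\end{equation}

Consider networks $G_n$ with $n\to\infty$ nodes, of one of two types.
\begin{itemize}
\item[--] Type A: for some $\kappa_n>0$, the sets $\kappa_n\Sigma(G_n)$ converge in the Hausdorff distance to a compact set $K\subset(0,\infty)$. Put $g_*=g(K)$.
\item[--] Type B: $\mu_n/\mu_2\to\infty$. Put $g_*=0$.
\end{itemize}
By compactness, every sequence has a subsequence of one of these types.

\begin{theorem}[Critical delay]\label{thm:critical}
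Let $(G_n)$ be of type A or B.
\begin{itemize}
\item[(I)] If $\lambda\tau>g_*$, then $\ell(G_n)\to0$, at a rate that depends only on the networks and on $\lambda\tau$. Under Assumption \ref{a2}, $W(G_n)=\emptyset$ for all large $n$.
\item[(II)] If $\lambda\tau<g_*$, there are $\eps>0$ and an extension of $f$, with the same exponent $\lambda$, such that $\Lambda(\kappa\mu_j)\le-\eps$ for all large $n$, all $j\ge2$ and all $|\kappa/\kappa_n-1|\le\eps$.
\item[(III)] Let $\A$ be an attractor. Some extension of $f$ synchronizes uniformly on all large $G_n$, for suitable coupling strengths, if and only if $\lambda_\A\tau<g_*$. This inequality is necessary for every coupling function, and also for $f$ itself.
\end{itemize}
\end{theorem}

The extensions above depend on $\tau$. The next theorem shows that adjusting only $\kappa$ and the network cannot replace them.

\begin{theorem}[Finite delay horizon]\label{thm:horizon}
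Let Assumption \ref{a2} hold, and let $H$ be diagonalizable over $\C$. There is $\tau_0=\tau_0(f,h,s)$ such that, for $\tau>\tau_0$, we have $\Lambda(\sigma)>0$ for all $\sigma\in\C$. Hence $s$ is transversally unstable for every $\kappa\in\R$ and every network, directed networks included.
\end{theorem}

The random models in the following corollaries are defined in Sec.~\ref{sec:net}.

\begin{corollary}[Large BA networks]\label{cor:BA}
For every $\tau>0$, the BA network almost surely satisfies
\[
\ell(G_n)\le\exp\Big(-\big(\tfrac12-o(1)\big)\sqrt{\lambda\tau\ln n}\Big).
\]
Under Assumption \ref{a2}, almost surely $W(G_n)=\emptyset$ for all large $n$.
\end{corollary}

\begin{corollary}[Large ER networks]\label{cor:ER}
Let $G_n$ be the ER network with link probability $p_0\ln n/n$, where $p_0>1$. Let $a_-<a_+$ be the positive solutions of $a\ln(a/p_0)-a+p_0=1$. Then parts (I) and (II) of Theorem \ref{thm:critical} hold in probability, with $\kappa_n=1/\ln n$ and with $g_*$ given by \eqref{interval}. This $g_*$ increases with $p_0$, tends to $0$ as $p_0\downarrow1$, and equals $\frac12\ln(2p_0)+o(1)$ as $p_0\to\infty$.
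\end{corollary}

\begin{remark}
The thresholds are sharp over the class of oscillators with a given exponent. A particular $f$ without extension may lose synchrony at a smaller delay. Parts (I) and (II) leave the case of equality open. The symmetry of $A$ cannot simply be dropped from Theorem \ref{thm:degree}, since a directed chain of any length has only one nonzero Laplacian eigenvalue.
\end{remark}

\section{Preliminaries: polynomial estimates and spectral theory}\label{sec:prelim}

For $0\le\eps<\lambda$, define $W_\eps(G)$ and $\ell_\eps(G)$ like $W(G)$ and $\ell(G)$, but with the condition $\Lambda(\kappa\mu_j)\le\eps$.

\subsection{The variational equation as a polynomial in the coupling}

Let $\Xi(t;\sigma)$ be the matrix solution of \eqref{var} that equals $\I$ on $[-\tau,0]$. Then $\Xi(t;0)=\Phi(t)$ for $t\ge0$, and $\|\Xi\|\le\|U\|$. Solving \eqref{var} on successive intervals of length $\tau$ shows that
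\begin{equation}\label{poly}
\sigma\mapsto\Xi(N\tau;\sigma)\ \text{ is a real matrix polynomial of degree at most }N.
\end{equation}

\begin{lemma}\label{lem:poly}
Let $0<\ell'<\ell_\eps(G)$ and $0<g'<(\lambda-\eps)\tau$. There are a compact set $V\subset(0,\infty)$ of logarithmic length $\ell'$, an integer $N\ge1$ and a polynomial $P$ of degree at most $N$ such that
\[
P(0)=1,\qquad |P|\le e^{-g'N}\ \text{ on }\ \textstyle\bigcup_{j\ge2}\mu_jV .
\]
\end{lemma}

\begin{proof}
Take $\eps'>\eps$ with $g'<(\lambda-\eps')\tau$. The sets
\[
V_m=\{\kappa\in[1/m,m]:\ \|U(t;\kappa\mu_j)\|\le me^{\eps't}\text{ for all }t\ge0,\ j\ge2\}
\]
are compact and increasing, and their union contains $W_\eps(G)$. So some $V_m$ has a compact subset $V$ of logarithmic length $\ell'$.

Since $J$ is bounded, $\lambda$ is also the upper limit along multiples of $\tau$. Hence there is $N\ge1$ with $me^{\eps'N\tau}\le e^{-g'N}\|\Phi(N\tau)\|$. Choose unit vectors $y,y'$ with $\langle y',\Phi(N\tau)y\rangle=\|\Phi(N\tau)\|$. Then $P(\sigma)=\langle y',\Xi(N\tau;\sigma)y\rangle/\|\Phi(N\tau)\|$ has the required properties.
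\end{proof}

\subsection{Bounds on the logarithmic length}

For a compact set $V\subset(0,\infty)$ of logarithmic length $\ell'>0$, put
\[
\psi_V(z)=\tanh\Big(\frac14\int_V\frac{d\kappa}{\kappa-z}\Big).
\]
The imaginary part of the integral has modulus less than $\pi$, and $\tanh$ maps the strip $|\Im z|<\pi/4$ into the unit disc. Therefore $\psi_V$ is holomorphic on the complement of $V$ in the Riemann sphere, and
\[
|\psi_V|<1,\qquad\psi_V(\infty)=0,\qquad\psi_V(0)=\tanh(\ell'/4).
\]
If $\deg P\le N$, then $P\psi_V^N$ is holomorphic at infinity, and the maximum principle gives
\begin{equation}\label{maxp}
|P\psi_V^N|\le\max_V|P|\quad\text{outside }V.
\end{equation}

\begin{definition}
Real numbers $w_2,\dots,w_n$ form a \emph{quadrature of order $r$} for $G$ if $\sum_{j\ge2}w_jp(\mu_j)=p(0)$ for all polynomials $p$ of degree at most $r$. We write $\|w\|_1=\sum_j|w_j|$.
\end{definition}

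A quadrature lets us combine rescaled copies of $\psi_V$ into a function with a zero of high order at infinity. This gives the key estimate.

\begin{proposition}\label{prop:key}
If $w$ is a quadrature of order $r$ for $G$, then
\[
\tanh\frac{\ell_\eps(G)}4\le\|w\|_1\,e^{-(r+1)(\lambda-\eps)\tau}.
\]
In particular, $\ell_\eps(G)$ is finite.
\end{proposition}

\begin{proof}
We may assume $\ell_\eps(G)>0$. Take $V,N,P$ from Lemma \ref{lem:poly}, and put
\[
E=\bigcup_{j\ge2}\mu_jV,\qquad\Psi(z)=\sum_{j\ge2}w_j\,\psi_V(z/\mu_j).
\]
Outside $E$, the function $\Psi$ is holomorphic and $|\Psi|\le\|w\|_1$. Since $\sum_jw_j=1$, we have $\Psi(0)=\tanh(\ell'/4)$. Near infinity write $\psi_V(z)=\sum_{k\ge1}b_kz^{-k}$. Then
\[
\Psi(z)=\sum_{k\ge1}b_kz^{-k}\sum_{j\ge2}w_j\mu_j^k=O(z^{-r-1}),
\]
because the inner sum vanishes for $1\le k\le r$. Thus $P^{r+1}\Psi^N$ is holomorphic on the complement of $E$ in the sphere. At each point of $E$, the upper limit of its modulus is at most $e^{-(r+1)g'N}\|w\|_1^N$. The maximum principle at $z=0$ gives
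\[
\tanh(\ell'/4)\le\|w\|_1e^{-(r+1)g'}.
\]
Now let $\ell'\uparrow\ell_\eps(G)$ and $g'\uparrow(\lambda-\eps)\tau$. Finiteness follows by taking $r=0$ and $w=(1,0,\dots,0)$.
\end{proof}

Networks with a widely spread spectrum need a second estimate.

\begin{proposition}\label{prop:ratio}
Let $R=\mu_n/\mu_2>1$, and suppose that $g_R=(\lambda-\eps)\tau+\ln(1-R^{-1/2})$ is positive. Then
\[
\tanh\frac{\ell_\eps(G)}8\le\exp\Big(-\sqrt{\tfrac12\,g_R\ln R}\Big).
\]
\end{proposition}

\begin{proof}
Rescaling $A$ does not change $\ell_\eps$, so let $\mu_2=1$. Assume $\ell_\eps(G)>0$ and take $V,N,P$ from Lemma \ref{lem:poly}. Choose $x>0$ so that both
\[
V_-=V\cap(0,x]\quad\text{and}\quad V_+=R\cdot\big(V\cap[x,\infty)\big)
\]
have logarithmic length $\ell'/2$. Define $m>0$ by $e^{-m}=\tanh(\ell'/8)$.

By \eqref{maxp}, the function $P\psi_{V_+}^N$ is holomorphic and bounded by $1$ in the disc $|z|<Rx$. Its value at $0$ is $e^{-mN}$. By Jensen's formula, the number $k$ of zeros of $P$ in $|z|\le\sqrt R\,x$ satisfies $k\le2mN/\ln R$.

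Write $P=P_1P_2$, where $P_1$ has exactly these $k$ zeros and $P_1(0)=P_2(0)=1$. On $V_-$ we have $|P_2|\ge(1-R^{-1/2})^N$. Applying \eqref{maxp} to $P_1$ and $V_-$, we get
\[
e^{-mk}\le\max_{V_-}|P_1|\le e^{-g'N}(1-R^{-1/2})^{-N}.
\]
Hence $g'+\ln(1-R^{-1/2})\le mk/N\le2m^2/\ln R$. Pass to the limit in $\ell'$ and $g'$.
\end{proof}

\subsection{Spectral theory for a periodic orbit}\label{sec:floquet}

In this subsection Assumption \ref{a2} holds, and $T>0$ is a period of $J$. Constants $C$ depend only on $J$, $H$ and $T$.

On $L^2(\R/T\mathbb Z,\C^q)$, let $S$ be the unitary shift $(Sy)(t)=y(t-\tau)$, and put
\[
\mathcal L(\nu,z)=\partial_t+\nu-J+zHS .
\]
The number $\nu$ is a Floquet exponent of \eqref{var} exactly when $\mathcal L(\nu,\sigma e^{-\nu\tau})$ has a nontrivial kernel. Moreover, $\Lambda(\sigma)$ is the supremum of the real parts of the Floquet exponents \cite[Ch.~8]{Hale}.

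For $\Re\nu>0$ we have $\mathcal L=(\partial_t+\nu+1)(\I-M)$, where
\[
M(\nu,z)=(\partial_t+\nu+1)^{-1}(J+\I-zHS).
\]
Computing the Hilbert--Schmidt norm of the first factor in the Fourier basis gives
\begin{equation}\label{HS}
\|M(\nu,z)\|_2^2\le C\,\frac{(1+|z|)^2}{1+\Re\nu}.
\end{equation}

We use these standard properties of the regularized determinant (\cite[Sec.~XI.6]{DS}, \cite[Ch.~9]{Simon}). The map $M\mapsto\det_2(\I-M)$ is holomorphic on Hilbert--Schmidt operators and Lipschitz on bounded sets. It equals $1$ at $M=0$, and it vanishes exactly when $\I-M$ is not invertible. Finally,
\begin{equation}\label{carleman}
|{\det}_2(\I-M)|\le e^{\|M\|_2^2/2},\qquad|{\det}_2(\I-M)|\,\|(\I-M)^{-1}\|\le e^{(1+\|M\|_2^2)/2}.
\end{equation}

Conjugating $M(\nu,\sigma e^{-\nu\tau})$ by the multiplier $e^{2\pi it/T}$ replaces $\nu$ with $\nu+2\pi i/T$. Hence
\[
D(\zeta,\sigma)={\det}_2\big(\I-M(\nu,\sigma e^{-\nu\tau})\big),\qquad\zeta=e^{-\nu T},
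\]
is well defined for $0<|\zeta|<1$. By \eqref{HS} and \eqref{carleman}, it extends holomorphically to $\{|\zeta|<1\}\times\C$, with
\begin{equation}\label{Dbound}
D(0,\sigma)=1,\qquad\ln|D(\zeta,\sigma)|\le C(1+|\sigma|)^2 .
\end{equation}
We have $\Lambda(\sigma)\le0$ if and only if $D(\cdot,\sigma)$ has no zero in the unit disc.

Boundedness of the stability region is often taken as a hypothesis, as in \cite{BP}. With delay and an unstable periodic orbit, it holds for every coupling.

\begin{lemma}\label{lem:compact}
For every $H$ and every $\tau>0$, the set $\mathcal R=\{\sigma\in\C:\Lambda(\sigma)\le0\}$ is compact. For each $\eps\in(0,\lambda)$ there is $\delta>0$ such that $\ell_\eps(G)\ge\delta$ for every network with $W(G)\ne\emptyset$.
\end{lemma}

\begin{proof}
By Hurwitz's theorem, $\mathcal R$ is closed. Near $\zeta=0$ write
\[
\log D(\zeta,\sigma)=\sum_{k\ge1}c_k(\sigma)\zeta^k .
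\]
The $c_k$ are entire functions. By \eqref{HS}, there is $\rho_0\in(0,1)$ such that $|D-1|\le1/2$ whenever $|\zeta|\le\rho_0(1+|\sigma|)^{-T/\tau}$, because then $|\sigma e^{-\nu\tau}|\le1$ and $\Re\nu$ is large. Cauchy's estimate gives $|c_k(\sigma)|\le\rho_0^{-k}(1+|\sigma|)^{kT/\tau}$. So each $c_k$ is a polynomial.

For $\sigma\in\mathcal R$, the function $\log D(\cdot,\sigma)$ is holomorphic in the whole unit disc. Carath\'eodory's coefficient inequality and \eqref{Dbound} give
\begin{equation}\label{coef}
|c_k(\sigma)|\le2C(1+|\sigma|)^2\qquad(k\ge1,\ \sigma\in\mathcal R).
\end{equation}
Suppose that $\mathcal R$ is unbounded. Then \eqref{coef} forces $\deg c_k\le2$ for all $k$. Interpolating at three fixed points of $\mathcal R$ and using \eqref{coef} again, we find $\sup_k|c_k(0)|<\infty$. So $\log D(\zeta,0)$ converges in the unit disc, and $D(\cdot,0)$ has no zero there. This contradicts $\Lambda(0)=\lambda>0$. Thus $\mathcal R$ is compact.

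The set $\{\Lambda<\eps\}$ consists of those $\sigma$ for which $D(\cdot,\sigma)$ has no zero in $|\zeta|\le e^{-\eps T}$. It is therefore an open neighborhood of $\mathcal R$, and it contains $[1,e^\delta]\cdot\mathcal R$ for some $\delta>0$. If $\kappa\in W(G)$, it follows that $[\kappa,e^\delta\kappa]\subset W_\eps(G)$.
\end{proof}

\section{Proof of the main theorems}\label{sec:proofs}

\subsection{Length of the window: Theorem \ref{thm:window}}

\begin{proof}[Proof of Theorem \ref{thm:window}]
Let $o$ be the center of the ball and $\delta_o\in\R^n$ its indicator vector. Let $\chi\in\R^n$ equal $1$ on the ball and $-b/(n-b)$ elsewhere. Then $\chi$ is orthogonal to $\mathbf 1=(1,\dots,1)$, and $|\chi|^2=bn/(n-b)$. Put $w_j=\langle\delta_o,\mathbf e_j\rangle\langle\mathbf e_j,\chi\rangle$, and note that $w_1=0$.

If $\deg p\le r$, the vector $p(L)\delta_o$ is supported in the ball. Since $L$ is symmetric and $L\mathbf 1=0$,
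\[
\sum_{j\ge2}w_jp(\mu_j)=\langle p(L)\delta_o,\chi\rangle=\langle p(L)\delta_o,\mathbf 1\rangle=p(0).
\]
So $w$ is a quadrature of order $r$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{ball}
\|w\|_1\le\sqrt{1-\tfrac1n}\;|\chi|=\sqrt{\frac{b(n-1)}{n-b}} .
\end{equation}
Proposition \ref{prop:key} with $\eps=0$ gives \eqref{window}.
\end{proof}

The next lemma collects the consequences of having small quadratures of every order.

\begin{lemma}\label{lem:obstruct}
Let $C_0,g>0$. Suppose that, for each $r$, all but finitely many of the networks $G_n$ have a quadrature of order $r$ with $\|w\|_1\le C_0e^{rg}$.
\begin{itemize}
\item[(a)] If $\lambda\tau>g$, then $\ell(G_n)\to0$ at a rate that depends only on the networks and on $\lambda\tau$. Under Assumption \ref{a2}, $W(G_n)=\emptyset$ for large $n$.
\item[(b)] If the $G_n$ synchronize uniformly on $\A$ for some coupling strengths, then $\lambda_\A\tau<g$.
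\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\eps\ge0$ satisfy $(\lambda-\eps)\tau>g$. By Proposition \ref{prop:key},
\[
\limsup_{n\to\infty}\tanh\frac{\ell_\eps(G_n)}4\le C_0e^{rg-(r+1)(\lambda-\eps)\tau}
\]
for every $r$. Hence $\ell_\eps(G_n)\to0$. Take $\eps=0$ for the first claim. For the second, take $\eps>0$ and apply Lemma \ref{lem:compact}.

(b) Let $s$ be any orbit in $\A$. Perturb its synchronous history by a small multiple of the constant vector $\mathbf e_j\otimes y$, where $j\ge2$ and $y\in\R^q$. Differentiating the estimate of Definition \ref{def:unif} with respect to the size of the perturbation gives $\|\Xi(t;\kappa\mu_j)\|\le Ce^{-\gamma t}$. Fix $r$ and take $n$ large. By \eqref{poly},
\[
\|\Phi(r\tau)\|=\Big\|\sum_{j\ge2}w_j\,\Xi(r\tau;\kappa\mu_j)\Big\|\le CC_0e^{r(g-\gamma\tau)}.
\]
This holds for all $r$ and all orbits in $\A$, so $\lambda_\A\tau\le g-\gamma\tau$.
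\end{proof}

\subsection{Synchronization below the threshold}

We first treat a scalar problem. A periodic gain applies one linear factor of a polynomial in each delay interval.

\begin{lemma}\label{lem:scalar}
Let $K\subset(0,\infty)$ be compact and $0<\gamma<g(K)/\tau$. There are a compact neighborhood $K'\subset(0,\infty)$ of $K$, a smooth real periodic function $c$, and $a_0,C>0$ with the following property. If $a\ge a_0$, $\sigma\in K'$ and $t_0\in\R$, every solution of
\begin{equation}\label{scalar}
\dot u(t)=c(t)y(t),\qquad\dot y(t)=-ay(t)-a\sigma u(t-\tau),\qquad t\ge t_0,
\end{equation}
satisfies $|u(t)|+|y(t)|\le Cm_0e^{-\gamma(t-t_0)}$, where $m_0=\max_{[t_0-\tau,t_0]}(|u|+|y|)$.
\end{lemma}

\begin{proof}
Take $\gamma<\gamma_1<g(K)/\tau$. By \eqref{green}, there is $p(z)=\prod_{k=1}^r(1-\beta_kz)$ with $\max_K|p|<e^{-r\gamma_1\tau}$, where some $\beta_k$ may be zero. Replacing $\beta_k$ by its real part does not increase $|p|$ on $\R$, so we take all $\beta_k$ real. Choose $\delta\in(0,\tau)$ and $K'$ such that
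\[
\max_{K'}|p|\le e^{-r\gamma_1(\tau+\delta)}.
\]
Extend $\beta_k$ periodically to $k\in\mathbb Z$, and put $I_k=k(\tau+\delta)+[0,\delta]$. Let $c$ be smooth, of period $r(\tau+\delta)$, supported in $\bigcup_kI_k$, and such that $\int_{I_k}c=\beta_k$.

Consider first the equation
\begin{equation}\label{limit}
\dot u(t)=-\sigma c(t)u(t-\tau).
\end{equation}
A solution is constant on the gap between $I_{k-1}$ and $I_k$ whenever this gap lies after the initial time. The gap has length $\tau$ and contains $I_k-\tau$. Therefore $u$ is multiplied by exactly $1-\sigma\beta_k$ across $I_k$, and by $p(\sigma)$ over one period. Growth over bounded time intervals is uniformly bounded. So the solutions of \eqref{limit}, including its fundamental solution, decay at rate $\gamma_1$, uniformly in the initial time and in $\sigma\in K'$.

Now let $(u,y)$ solve \eqref{scalar} with $a\ge\max(1,2\gamma)$. The function $\tilde u=u+cy/a$ satisfies
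\[
\dot{\tilde u}(t)=-\sigma c(t)\tilde u(t-\tau)+\frac1a\big[\dot c(t)y(t)+\sigma c(t)c(t-\tau)y(t-\tau)\big].
\]
Fix $t_1>t_0$ and write $\|u\|_\gamma=\max_{[t_0-\tau,t_1]}e^{\gamma(t-t_0)}|u(t)|$. Apply variation of constants to the last equation and to the second equation of \eqref{scalar}. This gives
\[
\|u\|_\gamma\le C_1\big(m_0+a^{-1}\|y\|_\gamma\big),\qquad\|y\|_\gamma\le C_1\big(m_0+\|u\|_\gamma\big),
\]
with $C_1$ independent of $a,\sigma,t_0,t_1$. For $a\ge2C_1^2$, both norms are at most a constant times $m_0$. Let $t_1\to\infty$.
\end{proof}

\begin{proposition}\label{prop:build}
Let $K\subset(0,\infty)$ be compact.
\begin{itemize}
\item[(a)] If $\lambda\tau<g(K)$, there are an extension of $f$ in which $\hat s$ has exponent $\lambda$, a compact neighborhood $K'$ of $K$, and $\eps>0$ such that $\Lambda\le-\eps$ on $K'$.
\item[(b)] If $\A$ is an attractor and $\lambda_\A\tau<g(K)$, these can be chosen so that the family of all $(G,\kappa)$ with $\kappa\Sigma(G)\subset K'$ synchronizes uniformly on $\hat\A$.
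\end{itemize}
\end{proposition}

\begin{proof}
Choose $\gamma<g(K)/\tau$, with $\gamma>\lambda$ in case (a) and $\gamma>\lambda_\A$ in case (b). Take $K',c,a_0$ from Lemma \ref{lem:scalar}, and let $2\pi/\Omega$ be a period of $c$. Let $\phi^t$ be the flow of $\tilde f$. Near $\A\times\{|z|=1\}$ define
\[
Q(X)=D\tilde f(\phi^{-\tau}X),\qquad B(X)=c\Big(\frac{\arg z}\Omega\Big)\,D\phi^\tau(\phi^{-\tau}X),
\]
and cut both functions off smoothly. Fix $a>\max(a_0,\sup\|Q\|)$.

Consider any orbit $(X(t),0)$ in $\hat\A$, with $z(t)=e^{i\Omega(t+\theta)}$. Put $\tilde J(t)=D\tilde f(X(t))$ and $\tilde\Phi(t)=D\phi^t(X(0))$. Equation \eqref{var} for the extension reads
\begin{align*}
\dot\xi(t)&=\tilde J(t)\xi(t)+c(t+\theta)\,\tilde\Phi(t)\tilde\Phi(t-\tau)^{-1}\eta(t),\\
\dot\eta(t)&=\big(\tilde J(t-\tau)-a\I\big)\eta(t)-a\sigma\,\xi(t-\tau).
\end{align*}
Substitute $\xi(t)=\tilde\Phi(t)u(t)$ and $\eta(t)=\tilde\Phi(t-\tau)y(t)$. Each component of $(u,y)$ then solves \eqref{scalar}, with time shifted by $\theta$. The matrix $\tilde J$ is bounded, and the clock block of $\tilde\Phi$ is bounded for $t\ge0$. So Lemma \ref{lem:scalar} gives
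\begin{equation}\label{decay}
\|U(t;\sigma)\|\le C\big(1+\|\Phi(t)\|\big)e^{-\gamma t},\qquad\sigma\in K',
\end{equation}
with $C$ independent of the orbit. Along $\hat s$ this yields $\Lambda\le\lambda-\gamma$ on $K'$. For $\sigma=0$, all solutions $(u,y)$ are bounded, and they include those with $y=0$ and $u$ constant. Hence $\hat s$ has exponent $\lambda$. This proves (a).

In case (b), the bound \eqref{decay} decays exponentially, uniformly over $\hat\A$. Write $Z_j=(X_j,Y_j)$, with mean $\bar Z$ and deviations $v_j=Z_j-\bar Z$. Since $h$ is linear and $L$ is symmetric, for bounded $\bar Z$ and $v$ we have
\begin{align*}
\dot{\bar Z}&=F(\bar Z)+O(|v|^2),\\
\dot v&=\big(\I\otimes DF(\bar Z)\big)v-\kappa(L\otimes H)v(t-\tau)+O(|v|^2).
\end{align*}
All constants here and below are independent of $(G,\kappa)$, because $\kappa\|L\|\le\max K'$.

Consider the linear part along an orbit in $\hat\A$. Each transverse mode $\xi_j$ satisfies
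\[
\max_{[0,\tau]}|\xi_j|^2\le C\Big(|\xi_j(0)|^2+\int_{-\tau}^0|\xi_j|^2\Big).
\]
Apply \eqref{decay} from time $\tau$ on, and sum over $j$. We find $t_1$ such that the linear evolution over time $t_1$ reduces $\|v_t\|$ by a factor of at least $4$. By Gronwall's inequality there is then $\rho_1>0$ such that, for the nonlinear system,
\begin{equation}\label{halve}
\operatorname{dist}(\bar Z(t),\hat\A)\le\rho_1,\ \ \|v_t\|\le\rho_1\quad\Longrightarrow\quad\|v_{t+t_1}\|\le\tfrac12\|v_t\|,
\end{equation}
and $|v|\le C\|v_t\|$ in between.

It remains to keep $\bar Z$ near the attractor $\hat\A$. Choose $\rho_2\in(0,\rho_1/2)$ and a multiple $t_2$ of $t_1$ such that orbits of $F$ starting within $\rho_2$ of $\hat\A$ stay within $\rho_1/2$, and are within $\rho_2/2$ at time $t_2$. Let $\operatorname{dist}(\bar Z(0),\hat\A)\le\rho_2$ and $\|v_0\|\le\rho$. For small $\rho$, induction over steps of length $t_1$ shows that \eqref{halve} applies throughout $[0,t_2]$, and that $\bar Z$ differs there from an orbit of $F$ by $O(\rho^2)\le\rho_2/2$. So the initial conditions hold again at time $t_2$. Repeating the argument gives $\|v_t\|\le C2^{-t/t_1}\|v_0\|$ for all $t\ge0$.
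\end{proof}

\subsection{The thresholds: Theorems \ref{thm:degree} and \ref{thm:critical}}

Every extension has $\lambda_{\hat\A}\ge\lambda_\A$. So it suffices to prove necessity in the parts (III) for $f$ itself, with arbitrary $f$ and $h$.

\begin{proof}[Proof of Theorem \ref{thm:degree}]
If all degrees are at most $d$, a ball of radius $r$ has
\[
b\le1+d\,\frac{(d-1)^r-1}{d-2}\le3(d-1)^r
\]
nodes. If $6(d-1)^r\le n$, then $b\le n/2$, and \eqref{ball} gives a quadrature of order $r$ with
\begin{equation}\label{degquad}
\|w\|_1\le\sqrt{2b}\le\sqrt6\,(d-1)^{r/2}.
\end{equation}
The bound \eqref{power} is trivial for $n<6$. Otherwise take the largest such $r$, so that $(d-1)^{r+1}>n/6$. Since $e^{\lambda\tau}=(d-1)^{\alpha+1/2}$, Proposition \ref{prop:key} gives
\[
\tanh\frac{\ell(G)}4\le\sqrt{\frac6{d-1}}\,(d-1)^{-(r+1)\alpha}\le\sqrt3\,\Big(\frac6n\Big)^\alpha .
\]
By \eqref{degquad}, Lemma \ref{lem:obstruct} applies with $g=\frac12\ln(d-1)$ to every sequence of such networks with $n\to\infty$. This proves the rest of (I) and the necessity in (III).

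For the converse, let
\[
K=\big[d-2\sqrt{d-1},\,d+2\sqrt{d-1}\big]=\big[(\sqrt{d-1}-1)^2,\,(\sqrt{d-1}+1)^2\big].
\]
By \eqref{interval}, $g(K)=\frac12\ln(d-1)$. Friedman's theorem \cite{Friedman} states that, for the uniformly random $d$-regular graph, $\mu_2,\dots,\mu_n$ lie in any given neighborhood of $K$ with probability tending to one. Proposition \ref{prop:build}, with a smaller $\eps$ if necessary, now gives (II) and the sufficiency in (III).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:critical}]
Part (II) and the sufficiency in (III) concern only type A. They follow from Proposition \ref{prop:build}, because $\kappa\Sigma(G_n)\subset K'$ when $n$ is large and $\kappa/\kappa_n$ is close to $1$. We turn to (I) and the necessity in (III).

\emph{Type A.} We may assume $g(K)<\infty$. Then $K$ is infinite, so $\max_K|p|$ is a norm on real polynomials of degree at most $r$. By \eqref{green}, $|p(0)|\le e^{rg(K)}\max_K|p|$. This space has finite dimension, so $\max_{\kappa_n\Sigma(G_n)}|p|\to\max_K|p|$ uniformly on its unit sphere. For large $n$, after rescaling the variable, we get
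\[
|p(0)|\le2e^{rg(K)}\max_{j\ge2}|p(\mu_j)|\qquad(\deg p\le r).
\]
By the Hahn--Banach theorem, the functional $(p(\mu_j))_{j\ge2}\mapsto p(0)$ extends to $\R^{n-1}$, with the maximum norm, and keeps this bound. The extended functional is a quadrature of order $r$ with $\|w\|_1\le2e^{rg(K)}$. Apply Lemma \ref{lem:obstruct}.

\emph{Type B.} Proposition \ref{prop:ratio} gives $\ell_\eps(G_n)\to0$ for all $0\le\eps<\lambda$. Together with Lemma \ref{lem:compact}, this proves (I). Suppose that the $G_n$ synchronize uniformly. As in Lemma \ref{lem:obstruct}(b), $\|\Xi(t;\kappa\mu_j)\|\le C$ for all $t$, $n$ and $j\ge2$. Choose $N$ with $\|\Phi(N\tau)\|>C$. The polynomial $\Xi(N\tau;\cdot)$ is then nonconstant, so $\{\sigma:\|\Xi(N\tau;\sigma)\|\le C\}$ is compact. This set omits $0$ and contains $\kappa\mu_2$ and $\kappa\mu_n$. Hence $\mu_n/\mu_2$ is bounded, a contradiction.
\end{proof}

\subsection{Finite delay horizon: Theorem \ref{thm:horizon}}

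\begin{proof}[Proof of Theorem \ref{thm:horizon}]
The case $H=0$ is trivial, so let $H\ne0$. We use the notation of Sec.~\ref{sec:floquet}. All constants are independent of $\tau$ and $\sigma$, and $\tau$ is large.

\emph{Case 1: $|\sigma|\le\tau$.} This is the usual persistence of a strong instability \cite{Sieber}. Let $\nu_0$ be a Floquet exponent of $\dot\xi=J\xi$ with $\Re\nu_0=\lambda$. The function $\det_2(\I-M(\nu,0))$ does not depend on $\tau$, and it has an isolated zero at $\nu_0$. For $|\nu-\nu_0|\le\lambda/2$,
\[
\|M(\nu,\sigma e^{-\nu\tau})-M(\nu,0)\|_2\le C\tau e^{-\lambda\tau/2}.
\]
By Rouch\'e's theorem, \eqref{var} has a Floquet exponent in this disc. So $\Lambda(\sigma)>0$.

\emph{Case 2: $|\sigma|>\tau$.} Suppose that $\Lambda(\sigma)\le0$. After a constant complex change of basis, $H=\operatorname{diag}(H_1,0)$, where $H_1$ is diagonal with nonzero entries $h_l$. Split $J$ into the corresponding blocks $J_{11},J_{12},J_{21},J_{22}$. If $H$ is invertible, omit all terms that involve the second block.

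The Floquet exponents of $J_{22}$ form a discrete set. Fix $\omega_0\in\R$ such that $\partial_t+i\omega_0-J_{22}$ is invertible. For $\nu$ in a fixed neighborhood of $i\omega_0$, the Schur complement of the second block in $\mathcal L(\nu,z)$ is $\mathcal L_0(z)+\mathcal B(\nu)$, where
\[
\mathcal L_0(z)=\partial_t+zH_1S,\qquad\mathcal B(\nu)=\nu-J_{11}-J_{12}(\partial_t+\nu-J_{22})^{-1}J_{21},
\]
and $\|\mathcal B(\nu)\|\le b_0$ for some constant $b_0>0$. The operator $\mathcal L_0(z)$ is diagonal in the Fourier basis. Its entries have moduli $|h_l|\,|z-z_{k,l}|$, for certain points $z_{k,l}$ with
\[
|z_{k,l}|=\frac{2\pi|k|}{T|h_l|},\qquad k\in\mathbb Z .
\]

Choose one of these points, $z_*$, with $|\sigma|/4\le|z_*|\le3|\sigma|/8$. Let $\Delta$ be the closed disc of radius $|\sigma|/8$ about $z_*$. On $\Delta$ we have $2\le|\sigma/z|\le8$. So there is a holomorphic branch $\nu(z)=\tau^{-1}\log(\sigma/z)$ with
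\[
\Re\nu(z)\ge\frac{\ln2}\tau,\qquad|\nu(z)-i\omega_0|\le\frac C\tau .
\]
Since $z=\sigma e^{-\nu(z)\tau}$ and $\Lambda(\sigma)\le0$, the operator $\mathcal L(\nu(z),z)$ is invertible. The upper left block of its inverse is $\mathcal G(z)=\big(\mathcal L_0(z)+\mathcal B(\nu(z))\big)^{-1}$, which is holomorphic in $z$. Therefore
\[
\varphi(z)=\max\big\{0,\ \ln\big(2b_0\|\mathcal G(z)\|\big)\big\}
\]
is continuous and subharmonic on $\Delta$. It has three further properties.
\begin{itemize}
\item[(a)] $\varphi(z_*)\ge\ln2$. Indeed, a nonzero $y$ in the kernel of $\mathcal L_0(z_*)$ satisfies $y=\mathcal G\mathcal By$, so $\|\mathcal G(z_*)\|\ge1/b_0$.
\item[(b)] The set $\{\varphi>0\}$ has area at most $C_1|\sigma|$. Indeed, if $|h_l||z-z_{k,l}|\ge3b_0$ for all $k,l$, then $\|\mathcal G(z)\|\le1/(2b_0)$. The other points of $\Delta$ lie in $O(|\sigma|)$ discs of bounded radius.
\item[(c)] $\varphi\le C|\sigma|^3$. Indeed, $D(\cdot,\sigma)$ has no zeros, so by \eqref{Dbound} the function $C(1+|\sigma|)^2-\ln|D|$ is harmonic and nonnegative in the unit disc. At $\zeta=e^{-\nu(z)T}$ we have $1-|\zeta|\ge1/(C\tau)$. Harnack's inequality gives $-\ln|D|\le C\tau|\sigma|^2\le C|\sigma|^3$ there. Now apply \eqref{HS} and \eqref{carleman}.
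\end{itemize}

Put $\varrho=\sqrt{2C_1|\sigma|/\pi}$. By (b), $\varphi$ vanishes on at least half of each disc of radius $\varrho$ in $\Delta$. By the sub-mean value inequality, its value at the center of such a disc is at most half of its maximum on the disc. Starting from $z_*$, we can use this $N=\lfloor|\sigma|/(8\varrho)\rfloor$ times. With (a) and (c) we obtain
\[
\ln2\le C|\sigma|^3\,2^{-N}.
\]
Since $N$ grows like $|\sigma|^{1/2}$ and $|\sigma|>\tau$, this is false for large $\tau$.

For the last assertion, let $L$ be any Laplacian, symmetric or not. The operator it induces on $\C^n/\C\mathbf 1$ has an eigenvalue $\mu$. The corresponding transverse mode has exponent $\Lambda(\kappa\mu)>0$.
\end{proof}

\section{Examples: a hyperbolic attractor and the Lorenz system}\label{sec:ex}

\subsection{A hyperbolic attractor}

Take the suspension, with return time $1$, of the toral automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Embed it in some $\R^q$ as an invariant manifold $\A$ with contracting normal directions. Periodic orbits are dense in $\A$, and every orbit has
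\[
\lambda=\lambda_\A=\ln\frac{3+\sqrt5}2 .
\]
So the three parts of Theorem \ref{thm:degree} have the same threshold. For $\tau=1,2,3$ the values of $e^{2\lambda\tau}$ are about $6.854$, $46.979$ and $321.997$. A suitable extension therefore synchronizes uniformly on arbitrarily large networks of degree $8$, $48$ and $323$, respectively. With degrees at most $7$, $47$ and $322$, no extension and no coupling function achieves this.

\subsection{The Lorenz system}

For the parameters $(10,28,8/3)$, the origin is an equilibrium in the global attractor. It satisfies Assumption \ref{a2} with $\lambda=(\sqrt{1201}-11)/2\approx11.83$. At $\tau=0.2$ we have $e^{2\lambda\tau}\approx113.4$. Hence, for any coupling function, synchrony is Lyapunov unstable at all coupling strengths on every sufficiently large network with degrees at most $114$.

Coupling through any subset of the three coordinates has a diagonal $H$. By Theorem \ref{thm:horizon}, even two such oscillators have no stable coupling strength once the delay is long enough.

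\section{Critical delay versus network structure}\label{sec:net}

Table \ref{tab} lists the critical value of $\lambda\tau$ for several families with unit weights. Rings, paths and stars are of type B. The complete graphs are of type A with $K=\{1\}$. For rings, Theorem \ref{thm:window} with $r=\lfloor n/2\rfloor-1$ gives the explicit bound
\[
\tanh\frac{\ell(G)}4\le(n-1)\,e^{-\lfloor n/2\rfloor\lambda\tau}.
\]
For stable equilibria, by contrast, rings keep a window of fixed length \cite{MMPY}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Network & Critical value of $\lambda\tau$ & Scale of $\kappa$\\
\hline\hline
Ring, path, star, BA & $0$ & --\\
\hline
Random $d$-regular & $\frac12\ln(d-1)$ & $1$\\
\hline
ER, mean degree $p_0\ln n$ & $g([a_-,a_+])$ & $1/\ln n$\\
\hline
Complete & $\infty$ & $1/n$\\
\hline
\end{tabular}
\medskip
\caption{Critical values as $n\to\infty$, and the scale of the coupling strength that synchronizes the extensions below them.}\label{tab}
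\end{table}

\subsection{BA networks}

As in \cite{MMPY}, the BA network grows from a single link. Each new node attaches to one existing node, chosen with probability proportional to its degree.

\begin{lemma}[Ref.~\cite{Mori}]\label{lem:mori}
If $d_{\max}$ is the largest degree of the BA network, then $d_{\max}/\sqrt n$ converges almost surely to a positive finite limit.
\end{lemma}

\begin{proof}[Proof of Corollary \ref{cor:BA}]
If the node $o$ has degree $d_o$, the Rayleigh quotient of $L$ at $\delta_o-\mathbf 1/n$ is $d_on/(n-1)$. This quotient lies between $\mu_2$ and $\mu_n$, so $\mu_n/\mu_2\ge d_{\max}/d_{\min}$. Here $d_{\min}=1$. By Lemma \ref{lem:mori}, almost surely $\ln(\mu_n/\mu_2)\ge(\frac12-o(1))\ln n$. Proposition \ref{prop:ratio} gives the bound on $\ell(G_n)$, and Theorem \ref{thm:critical}(I) gives the second claim.
\end{proof}

\subsection{ER networks}

Each link is present independently with probability $p=p_0\ln n/n$, where $p_0>1$. The network is then connected with probability tending to one.

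\begin{lemma}[Ref.~{\cite[Theorem 5.2]{LR}}]\label{lem:LR}
There is $C=C(p_0)$ such that $\|A-\mathbb EA\|\le C\sqrt{\ln n}$ with probability tending to one.
\end{lemma}

\begin{proof}[Proof of Corollary \ref{cor:ER}]
Gaps in the spectrum would increase $g_*$, so we must show that $\Sigma(G_n)/\ln n$ fills the whole interval $[a_-,a_+]$. We begin with the degrees, using a standard moment argument.

Put $I(a)=a\ln(a/p_0)-a+p_0$. By the Chernoff bound, a given degree exceeds $a\ln n$ (for $a>p_0$), or falls below $a\ln n$ (for $a<p_0$), with probability at most $n^{-I(a)+o(1)}$. By a union bound, with probability tending to one, all degrees divided by $\ln n$ lie in any given neighborhood of $[a_-,a_+]$.

Now fix $a\in(a_-,a_+)$, and let $N_a$ count the nodes of degree $k=\lfloor a\ln n\rfloor$. Stirling's formula gives $\mathbb EN_a=n^{1-I(a)+o(1)}\to\infty$. Let $P_i$ be the probability that a binomial variable with parameters $n-2$ and $p$ equals $i$. One given node has degree $k$ with probability $pP_{k-1}+(1-p)P_k$. Two given nodes both have degree $k$ with probability $pP_{k-1}^2+(1-p)P_k^2$. Since $P_{k-1}/P_k$ is bounded and $p\to0$, we get $\mathbb EN_a^2=(1+o(1))(\mathbb EN_a)^2$. So $N_a>0$ with probability tending to one.

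It follows that the set of degrees, divided by $\ln n$, converges in probability to $[a_-,a_+]$ in the Hausdorff distance. In particular, the ordered degrees $d_1\le\dots\le d_n$ satisfy $\max_j(d_j-d_{j-1})=o(\ln n)$ in probability.

By Lemma \ref{lem:LR}, $L$ differs in norm by $O(\sqrt{\ln n})$ from the diagonal matrix of degrees minus $p\mathbf 1\mathbf 1^{\mathsf T}$. Interlacing under a rank-one perturbation and Weyl's inequality give
\[
d_{j-1}-O(\sqrt{\ln n})\le\mu_j\le d_j+O(\sqrt{\ln n}),\qquad j=2,\dots,n .
\]
Hence $\Sigma(G_n)/\ln n\to[a_-,a_+]$ in probability. Every subsequence has a further subsequence along which this convergence is almost sure, and Theorem \ref{thm:critical} applies along it. This proves (I) and (II) in probability.

Finally, $x_\pm=a_\pm/p_0$ are the two solutions of $x\ln x-x+1=1/p_0$. The ratio $x_+/x_-$ decreases with $p_0$, so $g_*$ increases. As $p_0\downarrow1$, we have $x_-\to0$ and $x_+\to e$, so $g_*\to0$. As $p_0\to\infty$, we have $x_\pm=1\pm\sqrt{2/p_0}+O(1/p_0)$, and \eqref{interval} gives $g_*=\frac12\ln(2p_0)+o(1)$.
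\end{proof}

\begin{thebibliography}{99}

\bibitem{BP} M. Barahona and L. M. Pecora, Synchronization in small-world systems, \emph{Phys. Rev. Lett.} 89 (2002), 054101.

\bibitem{Domar} Y. Domar, On the existence of a largest subharmonic minorant of a given function, \emph{Ark. Mat.} 3 (1957), 429--440.

\bibitem{DTT} T. A. Driscoll, K.-C. Toh and L. N. Trefethen, From potential theory to matrix iterations in six steps, \emph{SIAM Rev.} 40 (1998), 547--578.

\bibitem{DS} N. Dunford and J. T. Schwartz, \emph{Linear Operators, Part II}, Interscience, 1963.

\bibitem{Englert} A. Englert, S. Heiligenthal, W. Kinzel and I. Kanter, Synchronization of chaotic networks with time-delayed couplings: an analytic study, \emph{Phys. Rev. E} 83 (2011), 046222.

\bibitem{FYDS} V. Flunkert, S. Yanchuk, T. Dahms and E. Sch\"oll, Synchronizing distant nodes: a universal classification of networks, \emph{Phys. Rev. Lett.} 105 (2010), 254101.

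\bibitem{Friedman} J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, \emph{Mem. Amer. Math. Soc.} 195 (2008), no.~910.

\bibitem{Hale} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}, Springer, 1993.

\bibitem{HKS} D. Hunt, G. Korniss and B. K. Szymanski, Network synchronization in a noisy environment with time delays: fundamental limits and trade-offs, \emph{Phys. Rev. Lett.} 105 (2010), 068701.

\bibitem{Insperger} T. Insperger, Act-and-wait concept for continuous-time control systems with feedback delay, \emph{IEEE Trans. Control Syst. Technol.} 14 (2006), 974--977.

\bibitem{KT} P. P. Khargonekar and A. Tannenbaum, Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty, \emph{IEEE Trans. Automat. Control} 30 (1985), 1005--1013.

\bibitem{Kinzel} W. Kinzel, A. Englert, G. Reents, M. Zigzag and I. Kanter, Synchronization of networks of chaotic units with time-delayed couplings, \emph{Phys. Rev. E} 79 (2009), 056207.

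\bibitem{LR} J. Lei and A. Rinaldo, Consistency of spectral clustering in stochastic block models, \emph{Ann. Statist.} 43 (2015), 215--237.

\bibitem{MMPY} D. M. N. Maia, E. E. N. Macau, T. Pereira and S. Yanchuk, Synchronization in networks with strongly delayed couplings, arXiv:1711.03422 (2017).

\bibitem{MO} A. Z. Manitius and A. W. Olbrot, Finite spectrum assignment problem for systems with delays, \emph{IEEE Trans. Automat. Control} 24 (1979), 541--552.

\bibitem{Mori} T. F. M\'ori, The maximum degree of the Barab\'asi--Albert random tree, \emph{Combin. Probab. Comput.} 14 (2005), 339--348.

\bibitem{MNR} C. Murguia, H. Nijmeijer and J. Ruths, Synchronization in networks of diffusively coupled nonlinear systems: robustness against time-delays, arXiv:1710.11276 (2017).

\bibitem{Nilli} A. Nilli, On the second eigenvalue of a graph, \emph{Discrete Math.} 91 (1991), 207--210.

\bibitem{PC} L. M. Pecora and T. L. Carroll, Master stability functions for synchronized coupled systems, \emph{Phys. Rev. Lett.} 80 (1998), 2109--2112.

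\bibitem{Pom} Ch. Pommerenke, \"Uber die analytische Kapazit\"at, \emph{Arch. Math.} 11 (1960), 270--277.

\bibitem{QQC} T. Qi, L. Qiu and J. Chen, MAS consensus and delay limits under delayed output feedback, \emph{IEEE Trans. Automat. Control} 62 (2017), 4660--4666.

\bibitem{Sieber} J. Sieber, M. Wolfrum, M. Lichtner and S. Yanchuk, On the stability of periodic orbits in delay equations with large delay, \emph{Discrete Contin. Dyn. Syst.} 33 (2013), 3109--3134.

\bibitem{Simon} B. Simon, \emph{Trace Ideals and Their Applications}, 2nd ed., American Mathematical Society, 2005.

\end{thebibliography}

\end{document}
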